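# On $\epsilon$-nets for $VC_n$-classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for a product of atomless probability measures on standard Borel spaces, every countably separable class of Borel sets with finite $VC_n$-dimension has an $\epsilon$-net meeting each axis-parallel line in a bounded number of points. For product measures on $[N]^n$, with $n$, the $VC_n$-dimension and $\epsilon$ fixed, we obtain $\epsilon$-nets and $\epsilon$-approximations of the optimal order $N^{n-1}$.

## 1 Introduction

By the theorem of Vapnik and Chervonenkis [17], a countably separable class of finite VC-dimension has a finite $\epsilon$-net. Kuriyama and Takeuchi [10] looked for an analogue for the $VC_n$-dimension of [1]. Their candidate was the set $D_n(\bar a)$, the union of the coordinate hyperplanes through finitely many sample points. They showed that it fails for a class of $VC_2$-dimension 1 [10, Example 11], and suggested two explanations: $D_n(\bar a)$ may be too small, or countable separability may be the wrong hypothesis.

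In this article we construct $\epsilon$-nets as small as $D_n(\bar a)$, under that same hypothesis. Let $n\ge2$, and let $\mathcal C$ be a countably separable class of Borel sets with $VC_n(\mathcal C)\le d$.

1. For a product of atomless measures on standard Borel spaces, $\mathcal C$ has an $\epsilon$-net with boundedly many points on every axis-parallel line.
2. For Lebesgue measure on $[0,1]^n$, it has a compact $\epsilon$-net of bounded $(n-1)$-dimensional Hausdorff measure.
3. For any product measure on a finite product set, it has an $\epsilon$-net whose size is a bounded multiple of $|D_n(a)|$, where $a$ is a single point.

For fixed $n,d$ all three bounds are polynomial in $1/\epsilon$. Each net carries a probability measure that approximates the measure of every member of $\mathcal C$ within $\epsilon$.

Section 4 shows the limits of these statements. The dimension $n-1$ is optimal. For $d\ge2$ the degree of the polynomial in 3 must be at least $d^{n-1}/n-1$; ours is $O_n(d^{2n})$, and we do not close this gap. Independent random points do not give nets of this size when $d\ge2$. For $n=2$, an example in ZFC shows that Borel nets as in 1 need not exist without countable separability.

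On $[N]^n$, the best earlier bound we know is $O_{n,d,\epsilon}(N^{n-1/(d+1)^{n-1}})$. It comes from the argument for the Sauer–Shelah lemma of Chernikov, Palacín and Takeuchi [1]: a shattered set contains no box of size $d+1$, so Erdős's theorem [6] bounds the ordinary VC-dimension. That exponent tends to $n$ as $d$ grows, while ours is $n-1$ for every $d$.

Chernikov and Towsner proved a packing lemma for $VC_n$-classes [2] and applied it to $PAC_n$-learning [3]. It describes members of $\mathcal C$ up to sets of small measure, and such a set may contain the whole of a sparse net. If the VC-dimension is bounded along every axis-parallel line, which is a stronger assumption, finite random grids already suffice; see Livni and Mansour [11], Coregliano and Malliaris [5], and Holzman, Moran and Shlimovich [8].

Our proof borrows several ideas. Lemma 5 combines repeated Cauchy–Schwarz inequalities, as in [7, 4], with the polynomial identity behind Smolensky's proof of the Sauer–Shelah lemma [15]. Lemma 8 is an $n$-ary form of the zig-zag product of Reingold, Vadhan and Wigderson [13]. Mendel and Naor [12] iterated that product from special base graphs to get stronger forms of expansion, and Rozenman, Shalev and Wigderson [14] iterated it along a rooted tree.

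## 2 Latin hypercubes and $VC_n$-dimension

We fix $n\ge2$ and $d\ge1$. The letter $C$ denotes constants depending only on $n,d$, which may change from line to line. Let $h$ be the least power of 2 greater than $d$, and put
$$p=(h+1)^n,\qquad \gamma=(2h)^{-n},\qquad \alpha=16n^3(12d^2)^n .$$
We write $[N]=\{0,\dots,N-1\}$, and $\mathrm{un}_A$ for the uniform probability measure on a finite set $A$. Sets are identified with their indicator functions.

Let $X=\prod_{i<n}X_i$ be a product of standard Borel spaces, with a product probability measure $\mu=\mu_0\times\dots\times\mu_{n-1}$. All classes consist of Borel sets. For $a\in X$, $D_n(a)$ is the set of points agreeing with $a$ in some coordinate.

**Definition 1** ([1, 10]).

1. A box of size $k$ is a set $\prod_{i<n}A_i\subset X$ with all $|A_i|=k$. $VC_n(\mathcal C)$ is the supremum of the sizes of boxes shattered by $\mathcal C$.
2. $\mathcal C$ is countably separable if it has a countable subclass $\mathcal C_0$ such that each member of $\mathcal C$ is the pointwise limit of a sequence in $\mathcal C_0$.
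3. $S\subset X$ is an $\epsilon$-net for $\mathcal C$ if it meets every $f\in\mathcal C$ with $\mu(f)>\epsilon$.

**Definition 2.** Put $\|\nu-\nu'\|_{\mathcal C}=\sup_{f\in\mathcal C}|\nu(f)-\nu'(f)|$. A probability measure $\nu$ is an $\epsilon$-approximation for $\mathcal C$ if $\|\nu-\mu\|_{\mathcal C}\le\epsilon$.

Any set of full measure for an $\epsilon$-approximation is an $\epsilon$-net.

**Definition 3.** A line is a subset of $X$ obtained by fixing all coordinates but one. A Latin hypercube is a set meeting every line in exactly one point.

For example, $(\mathbb Z/N)^n$ is partitioned into the $N$ cyclic Latin hypercubes $\{x:\sum_i x_i=c\}$.

**Remark 4.** Let $\varphi=\prod_i\varphi_i:\prod_iY_i\to X$ be a coordinatewise map. Then $\varphi^{-1}\mathcal C=\{\varphi^{-1}f:f\in\mathcal C\}$ has $VC_n$-dimension at most $VC_n(\mathcal C)$. Indeed, $\varphi$ is injective on any box shattered by $\varphi^{-1}\mathcal C$, and the image of that box is shattered by $\mathcal C$.

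### 2.1 A small power of $M$ Latin hypercubes suffices on $[M]^n$

We first prove a uniform convergence lemma. Its error does not depend on the sparsity parameter $q$, and the exponent $p$ in its hypothesis does not depend on the error.

**Lemma 5.** Let $g_s:[M]^n\to[0,q]$, for $s\in[K]$, be independent random functions on a finite probability space. Suppose that $M\ge Kq^p$ and that
$$\mathbb E\,g_s(x)=1,\qquad \mathbb E\,g_s(x)g_s(x')\le2\quad\text{for }x\ne x'.$$
Then every class $\mathcal C$ on $[M]^n$ with $VC_n(\mathcal C)\le d$ satisfies
$$\mathbb E\max_{f\in\mathcal C}\Big|\frac1{KM^n}\sum_{s,x}(g_s(x)-1)f(x)\Big|\le CK^{-\gamma}.$$

*Proof.* Let $\sigma_s$ be independent uniform signs, independent of all the $g_s$. By symmetrization (as in [16, Lemma 2.3.1]), the left-hand side is at most $2\eta$, where
$$\eta=\mathbb E\max_{f\in\mathcal C}\Big|\frac1{KM^n}\sum_{s,x}\sigma_sg_s(x)f(x)\Big|.$$
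Write $\theta=(g_s,\sigma_s)_{s\in[K]}$. Let $f_\theta$ attain the maximum, and let $\rho_\theta\in\{\pm1\}$ be the sign of the corresponding sum.

A *pattern* is a nonempty product $P=\prod_{i<n}P_i$ with $|P|\le p$. A *placement* of $P$ consists of maps $x_i:P_i\to[M]$ and $s:P\to[K]$. For $\omega\in P$ put $x(\omega)=(x_i(\omega_i))_{i<n}$, and for $Q\subset P$ put
$$w_Q=\mathbf 1[s\text{ is injective on }Q]\prod_{\omega\in Q}g_{s(\omega)}(x(\omega)).$$
Below, expectations are over $\theta$ and an independent uniform placement. Independence of the $g_s$ gives $\mathbb E\,w_Q\le1$. For a function $F$ of $\theta$ and the placement, define
$$\langle F\rangle_P=\mathbb E[w_PF].$$
Thus $|F|\le1$ implies $|\langle F\rangle_P|\le1$.

Given $j<n$ and $\emptyset\neq J\subset P_j$, form $P^+$ by adding a disjoint copy of $J$ to $P_j$. Then $P^+$ is the union of $P$ and a copy $P'$ of $P$, and they meet in $Q=\{\omega\in P:\omega_j\notin J\}$. If $H$ is a function of $\theta$ and a placement of $P$, we write $H'$ for the same function evaluated on $P'$.

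**Claim A.** Suppose that $|P^+|\le p$ and $|G|,|H|\le1$, and that $G$ depends neither on $x_j|_J$ nor on $s|_{P\setminus Q}$. Then
$$\langle GH\rangle_P^2\le\langle HH'\rangle_{P^+}+C/K .$$

*proof of Claim A.* Write $w_P=w_Qv$, where
$$v=\mathbf 1[s\text{ is injective on }P]\prod_{\omega\in P\setminus Q}g_{s(\omega)}(x(\omega)).$$
Let $\mathbb E_J$ denote the average over $x_j|_J$ and $s|_{P\setminus Q}$. The Cauchy–Schwarz inequality with weight $w_Q$ gives
$$\langle GH\rangle_P^2=\big(\mathbb E[w_QG\,\mathbb E_J[vH]]\big)^2\le\mathbb E\big[w_Q(\mathbb E_J[vH])^2\big]=\mathbb E[w_Qvv'HH'].$$
If $s$ is injective on $P^+$, then $w_Qvv'=w_{P^+}$. These placements contribute exactly $\langle HH'\rangle_{P^+}$. The placements with $s$ not injective are of two kinds.

Those with $x_j$ not injective on $P_j^+$ have probability at most $p^2/M$. Since $w_Qvv'\le q^p$, they contribute at most $p^2/K$.

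Those with $x_j$ injective have probability at most $p^2/K$. Fix one. Unless $vv'$ vanishes identically, $s$ is injective on $P$ and on $P'$. A repeated value of $s$ is then taken exactly twice, at some $\omega\in P\setminus Q$ and some $\omega'\in P'\setminus Q$. The points $x(\omega)$ and $x(\omega')$ differ in coordinate $j$. By independence and the moment assumptions, the expectation of $w_Qvv'$ over $\theta$ is at most $2^p$. So these placements contribute at most $2^pp^2/K$. □

We shall iterate Claim A using the following observation. If $a_0,\dots,a_k\in[0,1]$ satisfy $a_i^2\le a_{i+1}+\delta$ with $\delta\ge 0$, then by induction $a_0^{2^k}\le a_k+(2^k-1)\delta$.

**Claim B.** For $P=[h]^n$,
$$\eta^{h^n}\le\Big|\Big\langle\prod_{\omega\in P}\sigma_{s(\omega)}f_\theta(x(\omega))\Big\rangle_P\Big|+C/K.$$

*proof of Claim B.* For the one-point pattern $\{\omega\}$ we have $\eta=\langle\rho_\theta\sigma_{s(\omega)}f_\theta(x(\omega))\rangle$. Apply Claim A with $J=P_j$ a total of $\log_2h$ times in each direction $j$. Take $G=\rho_\theta$ the first time and $G=1$ afterwards. □

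**Claim C.** Let $P=[h]^n$ and $\emptyset\ne T\subset P$. Let $c(x)\in[-1,1]$ depend only on the maps $x_i$. Then
$$\Big|\Big\langle c(x)\prod_{\omega\in P}\sigma_{s(\omega)}\prod_{\omega\in P\setminus T}f_\theta(x(\omega))\Big\rangle_P\Big|^{2^n}\le C/K.$$

*proof of Claim C.* Fix $t\in T$. For $j=0,\dots,n-1$ in turn, we apply Claim A with $J=\{t_j\}$ and call the new element $t_j'$. All the patterns involved have at most $(h+1)^n=p$ points. We show that after $j$ steps the function inside the brackets has the form
$$F_j=c_j(x)\prod_{\omega\in Q_j}\phi_\omega\big(\theta,s(\omega),x(\omega)\big),\qquad Q_j=\prod_{i<j}\{t_i,t_i'\}\times[h]^{n-j}.$$
Here all factors lie in $[-1,1]$, $c_j$ depends only on the maps $x_i$, and $\phi_\omega=\sigma_{s(\omega)}$ whenever $\omega_i=t_i$ for all $i\ge j$.

This holds for $j=0$ because $t\in T$. At step $j$, let $G$ be the product of the $\phi_\omega$ with $\omega_j\ne t_j$. Let $H$ be the product of the remaining factors, including $c_j$. Then Claim A applies, and $F_{j+1}=HH'$ has the required form.

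At the end $F_n=c_n(x)\prod_{\omega\in Q_n}\sigma_{s(\omega)}$. Only injective $s$ have nonzero weight, so averaging over the signs gives $\langle F_n\rangle=0$. □

We now use the $VC_n$-dimension. Let $P=[h]^n$. Since $h>d$, Remark 4 gives, for each $x$, a vector $\tau(x)\in\{0,1\}^P$ such that no $f\in\mathcal C$ has $f(x(\omega))=1-\tau_\omega(x)$ for all $\omega$. Hence $\prod_\omega(f(x(\omega))-\tau_\omega(x))=0$ for every $f\in\mathcal C$. Expanding,
$$\prod_{\omega\in P}f_\theta(x(\omega))=-\sum_{\emptyset\ne T\subset P}\ \prod_{\omega\in T}(-\tau_\omega(x))\prod_{\omega\in P\setminus T}f_\theta(x(\omega)).$$
The coefficients do not depend on $\theta$. Substituting into Claim B and applying Claim C to each term, we get $\eta^{h^n}\le CK^{-2^{-n}}$. Thus $\eta\le CK^{-\gamma}$. □

**Lemma 6.** Let $K\ge2$ be an integer, $R=K^{8np}$ and $M=R^{2n}$. There is a random list $(L_r)_{r\in[R]}$ of Latin hypercubes in $[M]^n$ such that $\kappa=\frac1R\sum_r\mathrm{un}_{L_r}$ satisfies
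$$\mathbb E\,\kappa=\mathrm{un}_{[M]^n},\qquad \mathbb E\,\|\kappa-\mathrm{un}_{[M]^n}\|_{\mathcal C}\le CK^{-\gamma}$$
for every class $\mathcal C$ on $[M]^n$ with $VC_n(\mathcal C)\le d$.

*Proof.* Put $q=K^{4n}$, so that $M=q^{4np}$. Let $W=\prod_iW_i$ be a box whose size $k$ is a power of $q$ with $k\ge q^{p+1}$. Choose maps $\pi_i:W_i\to\mathbb Z/q$ independently and uniformly among those whose fibers all have size $k/q$. Put
$$g(x)=q\cdot\mathbf 1\Big[\sum_i\pi_i(x_i)=0\Big].$$
Clearly $\mathbb E\,g(x)=1$. If $x_j\ne x_j'$, then $(\pi_j(x_j),\pi_j(x_j'))$ takes any given value with probability at most $\frac1q\cdot\frac{k/q}{k-1}\le 2/q^2$. Conditioning on the other maps gives $\mathbb E\,g(x)g(x')\le2$. Since $k\ge Kq^p$, Lemma 5 applies on $W$ to $K$ independent copies of $g$.

The support of $g$ is the disjoint union of the $q^{n-1}$ boxes $\prod_i\pi_i^{-1}(c_i)$ with $\sum_ic_i=0$. We call them the children of $W$. Each line of $W$ meets exactly one child, and $g\cdot\mathrm{un}_W$ is the average of the uniform measures on the children.

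A *block hypercube* of size $k$ is a family of disjoint boxes of size $k$ in $[M]^n$ such that each line meets exactly one of them. The measure of a list of block hypercubes is the average of the uniform measures on their unions.

Start with the list whose only member is $\{[M]^n\}$. In one round, replace each member by $K$ new members. Each new member is obtained by replacing every box by its children, using fresh random maps. The new members are block hypercubes of size smaller by a factor $q$. Condition on the earlier rounds. Then the round preserves the measure of the list in expectation. By Lemma 5 in each box and the triangle inequality, the expected change in $\|\cdot\|_{\mathcal C}$ is at most $CK^{-\gamma}$.

After $4np-p$ rounds the size is $q^p$, and the total expected error is still at most $CK^{-\gamma}$. Identify the sides of each box with $\mathbb Z/q^p$. The cyclic partitions of the boxes then split each block hypercube into $q^p$ Latin hypercubes of $[M]^n$, without changing the measure of the list. We obtain $K^{4np-p}q^p=R/K^p$ Latin hypercubes. Repeat each $K^p$ times. □

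### 2.2 A zig-zag product reduces the number of Latin hypercubes

**Definition 7.** Let $Z$ be a compact metric space with a Borel probability measure $\zeta$. A Latin system of order $m$ on $Z$ is a list $(\Lambda_b,\lambda_b)_{b\in[m]}$ such that:

1. $\Lambda_b$ is a closed Latin hypercube in $Z^n$;
2. $\lambda_b$ is a probability measure on $\Lambda_b$ under which any $n-1$ coordinates have law $\zeta^{n-1}$.

The mean of the system is $\frac1m\sum_b\lambda_b$.

By compactness, each coordinate of a point of $\Lambda_b$ is a continuous function of the other coordinates.

Let $K,R,M$ be as in Lemma 6, and let $L^0,\dots,L^{n-1}$ be independent copies of the random list given there. Put $U=[M]^{n-1}$. We read a pair $(u,a)\in U^n\times[M]$ as an $n\times n$ matrix. All its diagonal entries equal $a$, and the off-diagonal entries of row $i$ are the entries of $u_i$.

For $r\in[R]^n$, let $\Gamma_r$ be the set of $u\in U^n$ for which some $a$ satisfies
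$$\text{column }j\text{ of }(u,a)\text{ belongs to }L^j_{r_j}\quad\text{for every }j<n.$$
Suppose all coordinates of $u$ except $u_i$ are given. The condition on column $i$ has a unique solution $a$. For each $j\ne i$, the condition on column $j$ then has a unique solution for the entry $(i,j)$. Hence $\Gamma_r$ is a Latin hypercube in $U^n$, and $a=a_r(u)$ is determined by $u\in\Gamma_r$.

Now take a Latin system on $Z$ whose order $m$ is divisible by $M$, and index it by pairs $(a,e)\in[M]\times[m/M]$. For $(r,e)\in[R]^n\times[m/M]$ put
$$\Lambda'_{r,e}=\{(u,z):u\in\Gamma_r,\ z\in\Lambda_{a_r(u),e}\}\subset(U\times Z)^n .$$
Let $\lambda'_{r,e}$ be the law of $(u,z)$ when $u$ is uniform in $\Gamma_r$ and $z$ is then drawn from $\lambda_{a_r(u),e}$.

The set $\Lambda'_{r,e}$ is a closed Latin hypercube: a missing coordinate $(u_i,z_i)$ is found by solving first for $u_i$ and then for $z_i$. Any $n-1$ coordinates of $u$ are uniform, and given $u$, any $n-1$ coordinates of $z$ have law $\zeta^{n-1}$. So we have a Latin system on $(U\times Z,\mathrm{un}_U\times\zeta)$ of order $mR^n/M=m/R^n$. We call it the *zig-zag* of the given system.

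**Lemma 8.** Let $\nu$ be the mean of the given system and $\nu'$ the mean of its zig-zag. Then $\mathbb E\,\nu'=\mathrm{un}_{U^n}\times\nu$, and
$$\mathbb E\,\|\nu'-\mathrm{un}_{U^n}\times\nu\|_{\mathcal C}\le CK^{-\gamma}$$
for every finite class $\mathcal C$ on $(U\times Z)^n$ with $VC_n(\mathcal C)\le d$.

*Proof.* We impose the column conditions one at a time. For $0\le j\le n$, let $\nu^j$ be the law of $(u,z)$ in the following experiment. Choose $a,e,r$ uniformly and independently. Given these, choose $z$ and the columns of the matrix independently, as follows.

- The point $z$ has law $\lambda_{a,e}$.
- For $i<j$, column $i$ is uniform among the points of $L^i_{r_i}$ with $i$-th entry $a$.
- For $i\ge j$, column $i$ is uniform among all points of $[M]^n$ with $i$-th entry $a$.

Then $\nu^0=\mathrm{un}_{U^n}\times\nu$. Also $\nu^n=\nu'$, because $a_r$ takes each value on exactly $M^{n(n-2)}$ points of $\Gamma_r$.

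Fix $j<n$ and compare experiments $j$ and $j+1$. Let $y\in[M]^n$ be column $j$, so that $y_j=a$. Its law is $\mathrm{un}_{[M]^n}$ in the first experiment and $\kappa^j=\frac1R\sum_{k\in[R]}\mathrm{un}_{L^j_k}$ in the second. Let $\xi$ consist of:

- $e$, $(r_i)_{i<j}$ and $(z_i)_{i\ne j}$;
- the off-diagonal entries of the columns $i>j$;
- the off-diagonal entries of the columns $i<j$ which lie outside row $j$.

**Claim D.** In both experiments $\xi$ is independent of $y$ and has the same law. Moreover $(u,z)=\varphi_\xi(y)$, where $\varphi_\xi:[M]^n\to(U\times Z)^n$ is a coordinatewise map which is the same in both experiments and does not depend on $L^j$.

*proof of Claim D.* Condition on $a,e,r$ and $y$. By Definition 7, $(z_i)_{i\ne j}$ has law $\zeta^{n-1}$. For $i<j$, the entries of column $i$ outside rows $i$ and $j$ are uniform, since $L^i_{r_i}$ is a Latin hypercube. The off-diagonal entries of the columns $i>j$ are uniform too. These pieces are conditionally independent, and their laws do not depend on the conditioning. Finally, $e$ and $(r_i)_{i<j}$ are independent of $y$. This proves the first assertion.

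For $i\ne j$, the coordinate $(u_i,z_i)$ consists of $y_i$ and of parts of $\xi$. It remains to recover $(u_j,z_j)$ from $\xi$ and $y_j=a$. The point $z_j$ is the unique completion of $(z_i)_{i\ne j}$ in $\Lambda_{a,e}$. For $i<j$, the entry $(j,i)$ is the unique completion of column $i$ in $L^i_{r_i}$. For $i>j$, that entry is part of $\xi$. □

By Claim D,
$$\nu^{j+1}(f)-\nu^j(f)=\mathbb E_\xi\big[\kappa^j(\varphi_\xi^{-1}f)-\mathrm{un}_{[M]^n}(\varphi_\xi^{-1}f)\big].$$
By Lemma 6, this has expectation zero over $L^j$. It also gives
$$\|\nu^{j+1}-\nu^j\|_{\mathcal C}\le\mathbb E_\xi\|\kappa^j-\mathrm{un}_{[M]^n}\|_{\varphi_\xi^{-1}\mathcal C}.$$
The class $\varphi_\xi^{-1}\mathcal C$ does not depend on $L^j$, and has $VC_n$-dimension at most $d$ by Remark 4. So Lemma 6 bounds the expectation of the right-hand side by $CK^{-\gamma}$. Summing over $j$ finishes the proof. □

## 3 $\epsilon$-nets

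We can now prove a VC-theorem for $VC_n$-classes. As in the classical case, the random object is chosen without looking at the class.

**Theorem 9.** For every $0<\epsilon<1$ there is an integer $m\le C\epsilon^{-\alpha}$ with the following property. Suppose that either

(a) every $\mu_i$ is atomless, or

(b) every $X_i$ is $[N]$, where $N$ is a power of 2, and $\mu$ is uniform.

Then there are random Borel Latin hypercubes $\Lambda_0,\dots,\Lambda_{m-1}\subset X$ and random probability measures $\lambda_b$ on $\Lambda_b$ such that
$$\mathbb E\,\Big\|\frac1m\sum_{b<m}\lambda_b-\mu\Big\|_{\mathcal C}\le\epsilon$$
for every countably separable class $\mathcal C$ with $VC_n(\mathcal C)\le d$. In case (b), $\lambda_b=\mathrm{un}_{\Lambda_b}$.

*Proof.* It suffices to prove the bound for finite classes. Monotone convergence then gives it for countable classes. If $\mathcal C_0$ witnesses the countable separability of $\mathcal C$, dominated convergence gives $\|\nu-\mu\|_{\mathcal C}=\|\nu-\mu\|_{\mathcal C_0}$ for every probability measure $\nu$.

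Let $K_0\ge4^n$ be a power of 2, to be chosen later. Put
$$K_\ell=2^\ell K_0,\quad R_\ell=K_\ell^{8np},\quad M_\ell=R_\ell^{2n},\quad U_\ell=[M_\ell]^{n-1},\quad m_\ell=|U_\ell|.$$
All these numbers are powers of 2. We have $M_\ell\mid m_{\ell+1}$, and
$$\frac{m_{\ell+1}}{R_\ell^n}=m_\ell\Big(\frac{4^{n-1}}{K_\ell}\Big)^{8n^2p}$$
divides $m_\ell$. So the zig-zag with parameter $K_\ell$, followed by repeating all members equally often, turns a system of order $m_{\ell+1}$ on $Z$ into a system of order $m_\ell$ on $U_\ell\times Z$. Repetition does not change the mean. We call this operation *level $\ell$*, and use independent random lists at different levels.

Level $\ell$ assigns to each $b\in[m_\ell]$ a Latin hypercube $\Gamma^\ell_b\subset U_\ell^n$ and a map $t^\ell_b:\Gamma^\ell_b\to[m_{\ell+1}]$. If $b$ is a copy of $(r,e)$, these are $\Gamma_r$ and $u\mapsto(a_r(u),e)$. They do not depend on the system to which the level is applied. We use them to define spaces $Z_\ell=U_\ell\times Z_{\ell+1}$, with uniform measures, and a system of order $m_\ell$ on each $Z_\ell$.

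In case (b), write $N=m_0\cdots m_{k-1}N'$ with $k\ge0$ as large as possible. Then $N'$ is a power of 2 less than $m_k$, so it divides $m_k$. On $Z_k=\mathbb Z/N'$, take the cyclic Latin hypercubes with their uniform measures, each repeated $m_k/N'$ times. Apply the levels $k-1,\dots,0$, and identify $Z_0$ with $[N]$. Definition 7 forces all the measures $\lambda_b$ to be uniform.

In case (a), put $Z_\ell=\prod_{k\ge\ell}U_k$. Any two standard Borel spaces with atomless probability measures admit a measure-preserving Borel isomorphism [9, Theorem 17.41]. So we may assume that each $X_i$ is $Z_0$. For $b\in[m_\ell]$, start from $b_\ell=b$. For $k=\ell,\ell+1,\dots$, choose $u^k$ uniformly in $\Gamma^k_{b_k}$ and put $b_{k+1}=t^k_{b_k}(u^k)$. Let $\lambda^\ell_b$ be the law of $(u^k)_{k\ge\ell}\in Z_\ell^n$, and let $\Lambda_b^\ell$ be the closed set of all possible outcomes.

Given $n-1$ coordinates, the remaining coordinate is uniquely determined, digit by digit. At each step the new digits of those $n-1$ coordinates are uniform given the past. Hence $(\Lambda^\ell_b,\lambda^\ell_b)_b$ is a Latin system. It depends only on the levels $\ge\ell$, and it results from applying level $\ell$ to the system on $Z_{\ell+1}$. By the monotone class theorem, $\lambda^\ell_b(f)$ is a random variable for every Borel $f$.

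In both cases, let $\nu_\ell$ be the measure on $X$ which is the product of the uniform measure on $(U_0\times\dots\times U_{\ell-1})^n$ and the mean of the system on $Z_\ell$. Condition on the levels $>\ell$. For each value of the first $\ell$ digits of all coordinates, the corresponding sections of members of $\mathcal C$ form a class of $VC_n$-dimension at most $d$, by Remark 4. Applying Lemma 8 and averaging over these digits, we get
$$\mathbb E\,\nu_\ell=\mathbb E\,\nu_{\ell+1},\qquad \mathbb E\,\|\nu_\ell-\nu_{\ell+1}\|_{\mathcal C}\le C2^{-\gamma\ell}K_0^{-\gamma}.$$
Therefore $\mathbb E\,\|\nu_0-\nu_\ell\|_{\mathcal C}\le CK_0^{-\gamma}$, with $C$ independent of $\ell$. In case (b) we have $\nu_k=\mu$. In case (a) we use the following.

**Claim E.** For every Borel $f\subset X$, $\mathbb E\,|\nu_\ell(f)-\mu(f)|\to0$ as $\ell\to\infty$.

*proof of Claim E.* If $f'$ depends only on the first $k$ digits, then $\nu_\ell(f')=\mu(f')$ for all $\ell\ge k$. The measure $\mathbb E\,\nu_\ell$ does not depend on $\ell$. So it agrees with $\mu$ on all such sets, and hence equals $\mu$. For $\ell\ge k$ it follows that
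$$\mathbb E\,|\nu_\ell(f)-\mu(f)|\le\mathbb E\,\nu_\ell(f\triangle f')+\mu(f\triangle f')=2\mu(f\triangle f').$$
A suitable choice of $k$ and $f'$ makes the right-hand side arbitrarily small. □

Since $\mathcal C$ is finite, in both cases $\mathbb E\,\|\nu_0-\mu\|_{\mathcal C}\le CK_0^{-\gamma}$. Choose $K_0\le C\epsilon^{-1/\gamma}$ so that this is at most $\epsilon$. The system on $Z_0$ has order $m=m_0=K_0^{16n^2(n-1)p}$. Since $h\le2d$, we have $p/\gamma\le(12d^2)^n$, and so $m\le C\epsilon^{-\alpha}$. □

Using $\epsilon\delta$ in place of $\epsilon$, Markov's inequality shows that the union of the hypercubes is an $\epsilon$-net with probability at least $1-\delta$.

The next statement is the analogue of [10, Corollary 9]. Note that when $n=1$ the only line is $X$, so a set with finitely many points on each line is just a finite set. We write $\mathcal H^{n-1}$ for the Hausdorff measure defined by sums of $(n-1)$-th powers of diameters.

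**Corollary 10.** Let $\mathcal C$ be countably separable with $VC_n(\mathcal C)\le d$, and let $0<\epsilon<1$.

1. If every $\mu_i$ is atomless, then $\mathcal C$ has a Borel $\epsilon$-net with at most $C\epsilon^{-\alpha}$ points on every line.
2. If $\mu$ is Lebesgue measure on $[0,1]^n$, then $\mathcal C$ has a compact $\epsilon$-net $S$ with $\mathcal H^{n-1}(S)\le C\epsilon^{-\alpha}$.

In both cases the net carries an $\epsilon$-approximation.

*Proof.* For 1, take $\bigcup_b\Lambda_b$ for an outcome with error at most $\epsilon$.

For 2, let $\psi:Z_0\to[0,1]$ be the mixed-radix expansion with bases $m_0,m_1,\dots$. It is continuous and sends the uniform measure to Lebesgue measure. Pull $\mathcal C$ back to $Z_0^n$, and choose an outcome of the construction with error at most $\epsilon$. Let $S$ be the image of the compact set $\bigcup_b\Lambda^0_b$. It carries the image of $\nu_0$, which is an $\epsilon$-approximation.

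Put $N_\ell=m_0\cdots m_{\ell-1}$. Since $|\Gamma^k_b|=m_k^{n-1}$, the first $\ell$ digits take exactly $N_\ell^{n-1}$ values on each $\Lambda^0_b$. So $S$ is covered by $mN_\ell^{n-1}$ cubes of side $1/N_\ell$. Letting $\ell\to\infty$ gives $\mathcal H^{n-1}(S)\le n^{(n-1)/2}m$. □

**Corollary 11.** Let $X$ be finite, let $\mu$ be any product probability measure, and let $VC_n(\mathcal C)\le d$. For $0<\epsilon<1$, $\mathcal C$ has an $\epsilon$-approximation supported on at most $C\epsilon^{-\alpha-n}|D_n(a)|$ points, where $a\in X$ is arbitrary. On $[N]^n$ this is at most $C\epsilon^{-\alpha-n}N^{n-1}$.

*Proof.* Choose powers of two $N_i$ with $n|X_i|/\epsilon\le N_i<2n|X_i|/\epsilon$. Rounding the weights of $\mu_i$ gives a map $\psi_i:[N_i]\to X_i$ whose image measure is within $|X_i|/N_i\le\epsilon/n$ of $\mu_i$ in total variation. The product of these image measures is within $\epsilon$ of $\mu$.

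Pull $\mathcal C$ back to $\prod_i[N_i]$. Let $N_j$ be the smallest side, and partition this grid into boxes of size $N_j$. In each box take an $\epsilon$-approximation from Theorem 9(b). Average them and map the result to $X$. We obtain a $2\epsilon$-approximation supported on at most
$$m\prod_{i\ne j}N_i\le m(2n/\epsilon)^{n-1}\prod_{i\ne j}|X_i|\le m(2n/\epsilon)^{n-1}|D_n(a)|$$
points. Now replace $\epsilon$ by $\epsilon/2$. □

For $n=2$, Latin hypercubes are perfect matchings. We therefore get graphs of bounded degree for which the mixing property of expanders extends from rectangles to all graphs of bounded VC-dimension.

**Corollary 12.** For every integer $v\ge1$ and every $0<\epsilon<1$ there is $m$ with the following property. For every power of two $N$ there is an $m$-regular bipartite multigraph $G$ on two copies of $[N]$ such that
$$\Big|\frac{|G\cap f|}{mN}-\frac{|f|}{N^2}\Big|\le\epsilon$$
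for all $f\subset[N]^2$ whose rows form a family of VC-dimension at most $v$. Here edges of $G$ are counted with multiplicity.

*Proof.* A box of size $2^{v+1}$ has a subset whose rows shatter $v+1$ columns. So the class of all such $f$ has $VC_2$-dimension less than $2^{v+1}$. Apply Theorem 9(b). □

Expansion alone does not give this property. If $G$ is a simple graph with no 4-cycle, its rows have VC-dimension at most 2, and $f=G$ gives error $1-m/N$.

## 4 Lower bounds

In this section we see how far the results above can be improved. The measure $\mu$ is always uniform or Lebesgue measure. First, the dimension $n-1$ is optimal.

**Example 13.** Let $\mathcal C=\{F\times[0,1]:F\subset[0,1]^{n-1}\text{ closed}\}$. Then $VC_n(\mathcal C)=1$. The class is countably separable, since each $F$ is a decreasing intersection of finite unions of closed dyadic cubes.

The projection of an $\epsilon$-net $S$ to $[0,1]^{n-1}$ meets every closed set of measure greater than $\epsilon$. So it has outer measure at least $1-\epsilon$, and $\mathcal H^{n-1}(S)\ge1-\epsilon$. Likewise, an $\epsilon$-net for $\{F\times[N]:F\subset[N]^{n-1}\}$ has at least $(1-\epsilon)N^{n-1}$ points.

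For $n=1$ the power of $1/\epsilon$ in the size of a net does not depend on the dimension of the class. For $n\ge2$ it must.

**Theorem 14.** Let $d\ge2$ and $0<\epsilon\le1/(24n)$, and put
$$\beta=\frac{d^n-1}{n(d-1)}\ge\frac{d^{n-1}}n.$$

1. For every $N\ge\epsilon^{-\beta-1}$ there is a class on $[N]^n$ of $VC_n$-dimension at most $d$ such that the support of every $\epsilon$-approximation has more than $\frac1{4n}(24\epsilon)^{-\beta}N^{n-1}$ points.
2. For $N=\lfloor(8\epsilon)^{-\beta}\rfloor$ there is a class on $[N]^n$ of $VC_n$-dimension at most $d$ such that every $\epsilon$-net has at least $\frac\epsilon2(8\epsilon)^{-\beta}N^{n-1}$ points.

*Proof.* Call a set *free* if it contains no box of size $d$. We use the usual deletion method.

**Claim F.** Suppose that $S\subset[N]^n$ has at most $t$ points on each line, where $t\ge1$. For every probability measure $\nu$ there is a free $f\subset S$ with $\nu(f)\ge\frac14t^{-1/\beta}\nu(S)$.

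*proof of Claim F.* Select each point of $S$ independently with probability $\rho=\frac12t^{-1/\beta}$. Then delete every point lying in a fully selected box of size $d$. The remaining set $f$ is free.

A box through $x$ is determined by its points on the $n$ lines through $x$. So $x$ lies in at most $t^{n(d-1)}$ boxes of size $d$ contained in $S$. Given that $x$ is selected, it is deleted with probability at most
$$t^{n(d-1)}\rho^{d^n-1}=2^{-(d^n-1)}\le\tfrac12.$$
Hence $\mathbb E\,\nu(f)\ge\frac\rho2\nu(S)$. □

For 1, let $\mathcal C$ consist of all free sets and all unions of parallel lines. A box of size $d+1$ with one point removed is neither free nor a union of parallel lines of that box. So $VC_n(\mathcal C)\le d$.

Put $t=(24\epsilon)^{-\beta}$. Suppose that an $\epsilon$-approximation $\nu$ has support $S$ with $|S|\le tN^{n-1}/(4n)$. In each direction, consider the union of the lines containing more than $t$ points of $S$. It belongs to $\mathcal C$ and has $\mu$-measure at most $1/(4n)$. Its $\nu$-measure is therefore at most $1/(2n)$.

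Removing these $n$ unions from $S$ leaves a set $S'$ with $\nu(S')\ge\frac12$ and at most $t$ points on each line. Claim F gives a free $f\subset S'$ with $\nu(f)\ge\frac18t^{-1/\beta}=3\epsilon$. But $\mu(f)\le t/N\le\epsilon$, a contradiction.

For 2, apply Claim F with $S=[N]^n$, $t=N$ and $\nu=\mu$. We get a free set $f$ with $\mu(f)\ge2\epsilon$. The class of all subsets of $f$ has $VC_n$-dimension less than $d$. An $\epsilon$-net for it omits at most $\epsilon N^n$ points of $f$, so it has at least $\epsilon N^n\ge\frac\epsilon2(8\epsilon)^{-\beta}N^{n-1}$ points. □

Next, independent sample points cannot replace the Latin hypercubes.

**Example 15.** Let $d\ge2$. Let $\mathcal C$ consist of the subsets of $[N]^n$ which meet every box of size $d+1$. Then $VC_n(\mathcal C)\le d$. A set of $k$ independent uniform points contains a box of size $d+1$ with probability at most
$$N^{n(d+1)}(k/N^n)^{(d+1)^n}.$$
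Suppose that $k=o(N^{n-n/(d+1)^{n-1}})$ as $N\to\infty$. With probability tending to 1, the complement of the sample then belongs to $\mathcal C$, and its measure tends to 1. So the sample is not an $\epsilon$-net for any fixed $\epsilon<1$. The exponent $n-n/(d+1)^{n-1}$ exceeds $n-1$, and it tends to $n$ as $d$ grows.

Finally, countable separability cannot be removed from Corollary 10(1). The corresponding example for $n=1$ in [10, Example 10] uses the Continuum Hypothesis. For $n=2$ no extra axiom is needed.

**Example 16.** Let $S\subset[0,1]^2$ be a Borel set with countably many points on each line. Regard it as a bipartite graph between two copies of $[0,1]$. Let $E_S\supset S$ be the set of pairs $(x,y)$ such that the left vertex $x$ and the right vertex $y$ lie in the same component.

By the Lusin–Novikov theorem [9, Theorem 18.10], a Borel set with countable sections has a Borel projection. Applying this to the paths of each length shows that $E_S$ is Borel. The components are countable, so $\mu(E_S)=0$.

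Let $\mathcal C$ be the class of the complements of all the sets $E_S$. If $E_S$ contains three points of a box of size 2, then it contains the fourth. So $VC_2(\mathcal C)\le1$. However, each $S$ as above misses a member of $\mathcal C$ of measure 1. Thus, for $\epsilon<1$, no Borel set with countably many points on each line is an $\epsilon$-net for $\mathcal C$.
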